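\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\fl}{f^{(\ell)}}
\newcommand{\Krd}{K_{\rho,\delta}}
\newcommand{\Frd}{{\cal F}_{\rho,\delta}}
\newcommand{\pf}[1]{\par\noindent{\em #1.}}
\newcommand{\eopp}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Counting Extrema and Inflection Points below the Noise Level
via a Nearly Unbiased Count of Zero Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We evaluate the minimax error in the number of sign changes of $\fl$,
given $N$ measurements of $f$ with Gaussian errors of known variance.
Let the sign changes have signal to noise ratio $z$ and width $\rho$,
where $\rho$ is polynomially small in $N$ and exceeds the discrepancy of
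the design by a logarithmic factor. The error is
$\rho^{-1}\exp[-\Theta(1+z^2+z\sqrt{\ln N})]$, so sign changes that cannot
be located can still be counted. We also find the order of the exponent
for H\"older functions of smoothness $s>\ell+1$ whose sign changes have
height $\rho^{s-\ell}$. A single lower confidence bound, valid for every
$f\in C^\ell$, has an expected shortfall with these optimal exponents.
\end{abstract}

\section{Decomposition of Local Polynomial Smoothers}

Much of what is read from a fitted curve is a count: the number of peaks,
or the number of inflection points. The sign changes of $\fl$ are called
the $\ell$-change points of $f$. Their number, $K(f)$, is the supremum of
the $k$ for which $\fl$ takes nonzero values of alternating sign at $k+1$
ordered points. Mammen et al.\ (1992) and Riedel (1997) computed the bias
that results from counting the change points of a kernel estimate.
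Riedel's form of the Leadbetter-Cryer integral separates the true zeros
from a remainder. A true zero, $x$, contributes about
$2[\phi(z)/z-\Phi(-z)]$ false ones, where $\phi$ and $\Phi$ are the
standard normal density and distribution function, $z^2$ is proportional
to $Nh^{2\ell+3}|f^{(\ell+1)}(x)|^2/\sigma^2$, and $h$ is the halfwidth.
The error is exponentially small in $z^2$, and it is large when $z$ is
small. We ask whether any other method has a better exponent.

Donoho (1988) showed that, without further assumptions, the number of
modes admits only lower confidence bounds. For bounds of this kind on
extrema and inflection points, see Davies \& Kovac (2001), D\"umbgen \&
Spokoiny (2001), Davies et al.\ (2009), Schmidt-Hieber et al.\ (2013) and
Bauer et al.\ (2017). Their guarantees cover features that are individually
significant. For features of polynomially small width, this requires $z^2$
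to be at least of order $\ln N$. Hall \& Ooi (2004) show that counting the
modes of a kernel density estimate can be minimax optimal for detecting a
small mode.

In this article, we show that when there are many change points, counting
them requires much less signal than finding them. We call
$x\in[\rho,1-\rho]$ a {\em $(\rho,\delta)$-change point} if, for one choice
of sign,
\begin{equation}\label{cp}
\pm\,\frac{\fl(t)}{t-x}\ \ge\ \frac{\delta}{\rho}
\qquad\mbox{for } 0<|t-x|\le\rho\ .
\end{equation}
This holds at a zero of $\fl$ if $|f^{(\ell+1)}|\ge\delta/\rho$ within
distance $\rho$. Such points are more than $\rho$ apart, so their number,
$\Krd(f)$, is at most $1/\rho$. We set $L=\ln N$ and
\begin{equation}\label{Lam}
z^2=\frac{N\delta^2\rho^{2\ell+1}}{\sigma^2}\ ,\qquad
\Lambda=\max\{z^2,\ z^{2\theta}L^{1-\theta}\}\ .
\end{equation}
Here $z$ is Riedel's parameter for halfwidth $\rho$ and slope
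$\delta/\rho$. We take $\theta=1/2$ when no smoothness bound is imposed.
We take $\theta=(s-\ell)/(2s+1)$ for a H\"older class of order $s>\ell+1$
with $\delta=\rho^{s-\ell}$.

Let the errors be Gaussian with known variance, and let $\rho$ be
polynomially small and not too close to the discrepancy of the design
(Assumptions A and B below). We construct one statistic that exceeds
$K(f)$ with probability at most $N^{-2}$, whatever $f$ may be. Its expected
shortfall from $\Krd(f)$ is at most $C\rho^{-1}e^{-c\Lambda}$
(Theorem \ref{upper}). No confidence bound and no estimator has an exponent
of larger order (Theorem \ref{lower}). The optimal exponent for {\em locating}
the change points is only $z^2$. Thus $o(1/\rho)$ errors of location require
$z\to\infty$, while an error of $o(1/\rho)$ in the count requires only
$z^2\ln N\to\infty$, and still less under smoothness.

The proofs use unbiased estimates of band-limited functions and of
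polynomials, together with priors that have matching moments. These tools
come from the estimation of norms (Lepski et al.\ 1999, Cai \& Low 2011,
Han et al.\ 2020). That one can count what one cannot identify is known
for nonzero normal means (Meinshausen \& Rice 2006, Jin 2008, Carpentier
\& Verzelen 2019) and for unseen species (Valiant \& Valiant 2011).
For $\theta=1/2$, (\ref{Lam}) has the form that Wu \& Yang (2019) found
for the size of a support, and we follow them in using Chebyshev
approximation to construct priors. We add a local count of crossings that
tolerates one undetermined sign at each crossing, an expansion over nested
windows that exploits smoothness, and an estimable bound on the bias.
The last keeps the confidence statement valid when $f$ is not smooth.

\medskip\noindent
{\bf Assumption A} {\em We observe $y_k=f(t_k)+\epsilon_k$ at points
$t_1<\ldots<t_N$ of $[0,1]$, where $f\in C^\ell[0,1]$, $\ell\ge0$, and the
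$\epsilon_k$ are independent $N(0,\sigma^2)$ with $\sigma$ known.
The empirical distribution, $F_N$, of the $t_k$ has star discrepancy
$D_N^*=\sup_t|F_N(t)-F(t)|$ from a distribution $F\in C^1[0,1]$ with known
bounds $0<c_F<F'<C_F$.}
\medskip

We fix an integer $r\ge\ell+2$, as large as we please. For $\ell+1<s\le r$
and $A>0$, let $\Sigma(s,A)$ be the class of $f$ with
$|f^{(k)}(t)-f^{(k)}(t')|\le A|t-t'|^{s-k}$, where $k=\lceil s\rceil-1$.
We write $\beta=s-\ell>1$. The positive constants $c$, $C$ may change from
line to line. They depend only on $\ell,r,\sigma,c_F,C_F$, and on $s,A$
where these occur. We write $a\asymp b$ for $cb\le a\le Cb$. All statements
hold for $N\ge N_0$, where $N_0$ depends on the same quantities.

We call $w$ {\em admissible} if it is a power of two and
$LD_N^*\le w\le\frac1{10}N^{-1/(2r+2)}$. Let $n=1/(2w)$ and
$\eta=1/(20r+20)$. Since $D_N^*\ge1/(2N)$, we have $N^{10\eta}\le n\le N/L$.
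We use the separated cells
$$W_i=[(2i-2)w,(2i-1)w)\ ,\qquad i=1,\ldots,n\ .$$
To cell $i$ we assign the subsample $S_i=\{t_k: k\equiv i \bmod 3\}$.
Three consecutive cells therefore use independent data. Let $T_i$ be the
$\ell$th derivative of the least squares polynomial of degree $\ell$ for
the data in $S_i\cap W_i$.

Given an integer $J\ge0$ with $2^J\le L$, set $H=2^Jw$. Let
$I_{i0}\supset\ldots\supset I_{iJ}=W_i$ be the dyadic intervals of lengths
$|I_{ij}|=2^{-j}H$ that contain $W_i$.

\begin{lemma}\label{dec}
Under Assumption A, $T_i=\sum_{j=0}^JX_{ij}$, where the $X_{ij}$ are
independent linear functions of the data in $S_i\cap I_{i0}$. Their means,
$\Delta_{ij}$, and standard deviations, $v_{ij}$, satisfy

\noindent i) $\mu_i\equiv\E[T_i]=\fl(\xi_i)$ for some $\xi_i\in W_i$,

\noindent ii) $v_{ij}\le2^{rj}v$, where
$v\equiv C_1\sigma(NH^{2\ell+1})^{-1/2}$ and $C_1=C_1(r,c_F,C_F)$,

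\noindent iii) $|\Delta_{ij}|\le C_2(2^{-j}H)^\beta$ for $j\ge1$, if
$f\in\Sigma(s,A)$.
\end{lemma}

\pf{Proof} As in Riedel (1997), we compare sums with integrals by Koksma's
inequality: if $g$ vanishes outside $[0,1]$, then for a finite measure
$\nu$ on $[0,1]$,
$|\int g\,d\nu-\int g\,dF|\le\|g\|_{TV}\sup_t|\nu[0,t]-F(t)|$.
When $\nu$ has mass $3/N$ at each point of $S_i$, the supremum is at most
$D_N^*+2/N\le5D_N^*$. Let $p$ be a polynomial of degree less than $r$, and
$I$ an interval with $|I|\ge LD_N^*$. Then
$\|p^21_I\|_{TV}\le C\sup_Ip^2$ and $\int_Ip^2dF\asymp|I|\sup_Ip^2$. Hence
\begin{equation}\label{equiv}
\sum_{t\in S_i\cap I}p(t)^2\ \asymp\ N|I|\,\sup_Ip^2\ .
\end{equation}

Regard functions as Euclidean vectors indexed by $S_i$. Then
$T_i=\langle a,y\rangle$, where $a$ is a polynomial of degree $\ell$ on
$W_i$ and is zero elsewhere. The least squares residual of $f$ on
$S_i\cap W_i$ is orthogonal to all polynomials of degree $\ell$. It
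therefore vanishes at all of these points or changes sign at least $\ell+1$
times. Rolle's theorem gives i).

Let $a_j=p_j1_{I_{ij}}$ be the orthogonal projection of $a$ on
$\{p1_{I_{ij}}:\deg p<r\}$. Then $a_J=a$, and
$\langle a_j,p\rangle=\langle a,p\rangle$ when $\deg p<r$. For $k\ge j$,
$$\langle a_k,a_j\rangle=\langle a_k,p_j\rangle=\langle a,p_j\rangle
=\|a_j\|^2\ .$$
Thus $a_0,a_1-a_0,\ldots,a_J-a_{J-1}$ are orthogonal. Their inner products
with $y$ are the $X_{ij}$, which are independent with
$v_{ij}\le\sigma\|a_j\|$. Applying i) to $p_j$ and then using (\ref{equiv}),
$$\|a_j\|^2=\langle a,p_j\rangle\le C|I_{ij}|^{-\ell}\sup_{I_{ij}}|p_j|
\le C_1(N|I_{ij}|^{2\ell+1})^{-1/2}\|a_j\|\ ,$$
which gives ii). Finally, $a_j-a_{j-1}$ annihilates the Taylor polynomial
of $f$ on $I_{i,j-1}$. The Taylor remainder there has Euclidean norm at most
$C(N|I_{ij}|)^{1/2}|I_{ij}|^s$. The Cauchy-Schwarz inequality gives iii).
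\eopp

The fine scale terms in Lemma \ref{dec} carry most of the noise, but for
smooth $f$ they have small means. In the next section they enter only
through polynomials of low degree.

\section{Nearly Unbiased Counts of Zero Crossings}

We first express the count in terms of three cells at a time. Given labels
$e_1,\ldots,e_n\in\{+,0,-\}$, let $Z(e)$ be the number of $i\le n-2$ at
which one of the strings
$$(+,-),\qquad(-,+),\qquad(+,0,-),\qquad(-,0,+)$$
begins. We call $e_i$ {\em false} if $e_i\ne0$ and $e_i\ne{\rm sign}\,\mu_i$.
We call it {\em missed} if $|\mu_i|\ge\delta/40$ and
$e_i\ne{\rm sign}\,\mu_i$.

\begin{lemma}\label{count}
For every $f\in C^\ell[0,1]$, $Z(e)\le K(f)+2\,\#\{\mbox{false labels}\}$.
If $\rho/20<w\le\rho/10$, then
$Z(e)\ge\Krd(f)-\#\{\mbox{missed labels}\}$.
\end{lemma}

\pf{Proof} Two strings can share only an end, and a label is an end of at
most two strings. The strings with no false end give nonoverlapping
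intervals $[\xi_i,\xi_{i'}]$ at whose ends $\fl$ has opposite signs. There
are at most $K(f)$ of these.

Next let $x$ be a $(\rho,\delta)$-change point, and let $\xi_i$ be nearest
to $x$. Since $10w\le x\le1-10w$, we have $2\le i\le n-2$. Successive
$\xi$'s are between $w$ and $3w$ apart. Hence $\xi_{i-1}<x<\xi_{i+1}$ and
$w/2<|\xi_{i\pm1}-x|<5w\le\rho/2$. By (\ref{cp}), $\mu_{i-1}$ and
$\mu_{i+1}$ have opposite signs and modulus at least $\delta/40$. If neither
label is missed, the triple $(e_{i-1},e_i,e_{i+1})$ contains a counted
string, whatever $e_i$ may be. Different $x$ give disjoint triples.
\eopp

We now average $Z$ over random labels whose probabilities are band-limited
functions of the $\mu_i$. Set
$$\kappa=\frac{\eta}{4r+13}\ ,\qquad q=\frac2\kappa\ ,\qquad
\omega=\frac{\kappa\sqrt L}{v}\ ,\qquad k_j=2\lceil\kappa L2^{-j}\rceil\ .$$
For an integer $m\ge1$, let $\zeta$ have density proportional to
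$(\sin x/x)^{2m}$. The integral of this function is at most
$2\pi^{1-2m}$ over $|x|\ge\pi$, and at least $\pi(2/\pi)^{2m}$ over
$|x|\le\pi/2$. Therefore $\Prob[|\zeta|\ge\pi]\le2\cdot4^{-m}$.

Give the number $\mu$ the label $+$ if $\omega\mu/(2m)-\zeta>\pi$, the label
$-$ if $\omega\mu/(2m)-\zeta<-\pi$, and the label $0$ otherwise. Let
$P_+(\mu)$, $P_-(\mu)$, $P_0(\mu)$ be the three probabilities. Let $V$ be
the mean of $Z(e)$ when $\mu_1,\ldots,\mu_n$ are labeled independently in
this way. A false label requires $|\zeta|\ge\pi$. So does a missed label,
provided that $m\le\omega\delta/(160\pi)$. By Lemma \ref{count},
\begin{align}
V&\le K(f)+4n4^{-m}\ ,\label{Vup}\\
V&\ge\Krd(f)-2n4^{-m}\qquad
\mbox{if }\ \tfrac{\rho}{20}<w\le\tfrac{\rho}{10}\ \mbox{ and }\
m\le\tfrac{\omega\delta}{160\pi}\ .\label{Vlow}
\end{align}

It remains to estimate $V$. Let $P$ be any of $P_+,P_-,P_0$. It belongs to
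the space, ${\cal B}_\omega$, of entire functions of exponential type at
most $\omega$ that are bounded on the real line. With the sup norm on that
line, $\|P\|\le1$. We use Bernstein's inequalities (Boas 1954, Chapters 6
and 11): for $g\in{\cal B}_\omega$ and real $x,x'$,
\begin{equation}\label{bern}
|g^{(k)}(x+\sqrt{-1}\,x')|\le\omega^ke^{\omega|x'|}\,\|g\|\ .
\end{equation}
We suppress the cell index. With $G$ standard normal, define
$$\tilde P(x)=\E[P(x+\sqrt{-1}\,v_0G)]\ ,\qquad
h_{j,k}(x)=\E[(x+\sqrt{-1}\,v_jG)^k]\ .$$
Both are real, and the $h_{j,k}$ are scaled Hermite polynomials. Set
$$\hat P=\sum_{\alpha}\tilde P^{(\alpha_1+\cdots+\alpha_J)}(X_0)
\prod_{j=1}^J\frac{h_{j,\alpha_j}(X_j)}{\alpha_j!}\ ,\qquad
\hat b=\prod_{j=1}^J\Big[1+\frac{\omega^{k_j}h_{j,k_j}(X_j)}{k_j!}\Big]\ ,$$
where the sum is over $0\le\alpha_j<k_j$. For $J=0$, these are
$\hat P=\tilde P(X_0)$ and $\hat b=1$. We write $\|\cdot\|_q$ for the $L_q$
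norm of a random variable.

\begin{lemma}\label{unb}
Under Assumption A,
\begin{equation}\label{bias}
b\equiv\E[\hat b]=\prod_{j=1}^J\Big[1+\frac{(\omega\Delta_j)^{k_j}}{k_j!}\Big]
\ge1\ ,\qquad|\E[\hat P]-P(\mu)|\le b-1\ .
\end{equation}
Moreover, $\|\hat P\|_q\le N^\eta$ and $\|\hat b\|_q\le N^\eta$ if
\begin{equation}\label{mod}
|\Delta_j|\le6\sqrt L\,2^{rj}v\qquad\mbox{for }1\le j\le J\ .
\end{equation}
\end{lemma}

\pf{Proof} Write $X_j=\Delta_j+v_jG'$ with $G'$ independent of $G$. The law
of $G'+\sqrt{-1}\,G$ is rotation invariant. The mean value property of
entire functions gives $\E[\tilde P^{(k)}(X_0)]=P^{(k)}(\Delta_0)$ and
$\E[h_{j,k}(X_j)]=\Delta_j^k$. The $X_j$ are independent and the $k_j$ are
even, so the statement about $b$ follows.

Likewise, $\E[\hat P]$ is the value at $\Delta_0$ of
${\cal T}_1\cdots{\cal T}_JP$, where
${\cal T}_jg=\sum_{k<k_j}\Delta_j^kg^{(k)}/k!$. Translation by $\Delta_j$
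has norm one on ${\cal B}_\omega$. By Taylor's theorem and (\ref{bern}), it
differs from ${\cal T}_j$ by an operator of norm at most
$(\omega\Delta_j)^{k_j}/k_j!$. Expanding the product shows that
${\cal T}_1\cdots{\cal T}_J$ is within $b-1$ of translation by
$\mu-\Delta_0$. This proves (\ref{bias}).

Now assume (\ref{mod}). For $1\le k\le k_j$, the number $qk$ is an even
integer, and $qk\le4L$ because $k_j\le2\kappa L$. Hence
$\|G'+\sqrt{-1}\,G\|_{qk}\le\sqrt{qk}\le2\sqrt L$. The inequalities of
Jensen and Minkowski give
\begin{equation}\label{herm}
\|h_{j,k}(X_j)\|_q\le(8\sqrt L\,2^{rj}v)^k\ .
\end{equation}
Since $8\kappa L2^{rj}\le4\cdot2^{(r+1)j}k_j$,
$$\sum_{k=0}^{k_j}\frac{\omega^k\|h_{j,k}(X_j)\|_q}{k!}
\le\big(4e\,2^{(r+1)j}\big)^{k_j}\le e^{(r+3)jk_j}\ .$$
By (\ref{bern}), $|\tilde P^{(k)}|\le\omega^k\E[e^{\kappa\sqrt L|G|}]
\le2\omega^ke^{\kappa^2L/2}$. Also $\sum_jjk_j\le4\kappa L+J(J+1)$.
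By independence, both norms are at most
$$2\exp\big\{\kappa^2L/2+(r+3)[4\kappa L+J(J+1)]\big\}
\le e^{(4r+13)\kappa L}=N^\eta\ ,$$
because $J\le\log_2L$.
\eopp

The bound (\ref{bias}) holds for every $f$, and it has an unbiased
estimate. We can therefore subtract it from the count. We restore the cell
index and define $U=\sum_{i=1}^{n-2}U_i$, where
\begin{align*}
U_i={}&\hat P_{+,i}\big(\hat P_{-,i+1}+\hat P_{0,i+1}\hat P_{-,i+2}\big)
+\hat P_{-,i}\big(\hat P_{+,i+1}+\hat P_{0,i+1}\hat P_{+,i+2}\big)\\
&-4\big(\hat b_i\hat b_{i+1}\hat b_{i+2}-1\big)\ .
\end{align*}

\begin{thm}[Nearly unbiased count]\label{Uthm}
Under Assumption A,
\begin{equation}\label{EU}
V-8\sum_{i=1}^{n-2}(b_ib_{i+1}b_{i+2}-1)\ \le\ \E[U]\ \le\ V\ .
\end{equation}
If (\ref{mod}) holds in every cell, then $\|U-\E[U]\|_q\le nN^{-3\eta/2}$.
\end{thm}

\pf{Proof} Each of the four products of $\hat P$'s in $U_i$ has independent
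factors. By (\ref{bias}) and $0\le P\le1$, its mean is within
$b_ib_{i+1}b_{i+2}-1$ of the probability of the corresponding string. This
gives (\ref{EU}).

Under (\ref{mod}), $\|U_i\|_q\le12N^{3\eta}$. The $U_i$ with $i$ in one
residue class modulo $2^J+2$ use disjoint data. For at most $n$ independent
centered variables, the Marcinkiewicz-Zygmund inequality bounds the $L_q$
norm of the sum by $C_q\sqrt n$ times the largest $L_q$ norm of a term.
Summing over the classes gives $\|U-\E[U]\|_q\le CL\sqrt n\,N^{3\eta}$.
The claim follows from $\sqrt n\ge N^{5\eta}$.
\eopp

\section{Number of true change points}

We combine two families of lower bounds for $K(f)$. For each admissible
$w$, each $J$ with $2^J\le L$, and each $m\le L$, set
$$\hat K_{w,J,m}=U-4n4^{-m}-nN^{-\eta}$$
if the data pass the check
\begin{equation}\label{gate}
|X_{ij}|\le3\sqrt L\,2^{rj}v\qquad\mbox{for all $i$ and all }j\ge1\ .
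\end{equation}
Otherwise set $\hat K_{w,J,m}=0$. The second family counts significant sign
changes, as multiscale tests do. Let $v_w$ be the value of $v$ for $J=0$.
Set $\hat K_w=Z(e)$, where $e_i={\rm sign}\,T_i$ if $|T_i|>3\sqrt L\,v_w$
and $e_i=0$ otherwise.

We define $\hat K$ as the maximum of zero and all these numbers, rounded up
to an integer and truncated at $N$. It does not depend on $\rho$, $\delta$,
$s$ or $A$.

\medskip\noindent
{\bf Assumption B} {\em The width satisfies
$20LD_N^*\le\rho\le N^{-1/(2r+2)}$. The class ${\cal F}$, the height
$\delta$ and the power $\theta$ in (\ref{Lam}) are as in one of two cases.

Case I: ${\cal F}=C^\ell[0,1]$, $\delta>0$ is arbitrary, and $\theta=1/2$.

Case II: ${\cal F}=\Sigma(s,A)$ with $\ell+1<s\le r$, $\delta=\rho^\beta$,
and $\theta=\beta/(2s+1)$.}
\medskip

In Case II, $\delta$ is the order of the largest oscillation of $\fl$ with
period $\rho$ that the class permits. The widths of interest are then
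within a power of $L$ of $N^{-1/(2s+1)}$. They satisfy Assumption B whenever
$D_N^*\le N^{-1/3}$, which covers regular designs and, with probability
tending to one, designs drawn independently from $F$.

\begin{thm}[Lower confidence bound]\label{upper}
Let Assumption A hold.

\noindent i) For every $f\in C^\ell[0,1]$, $\Prob[\hat K>K(f)]\le N^{-2}$.

\noindent ii) Under Assumption B, for every $f\in{\cal F}$,
$$\E\big[(\Krd(f)-\hat K)_+\big]\ \le\ C\rho^{-1}e^{-c\Lambda}\ .$$
\end{thm}

The function may have any number of other change points, and $\fl$ may
vanish on intervals.

\medskip
\pf{Proof} i) Fix $(w,J,m)$. If (\ref{mod}) fails in some cell, then
(\ref{gate}) holds with probability at most $\Phi(-3\sqrt L)\le N^{-9/2}$.
If (\ref{mod}) holds in every cell, we use (\ref{Vup}), Theorem \ref{Uthm}
and Markov's inequality:
$$\Prob[\hat K_{w,J,m}>K(f)]\le\Prob\big[U-\E[U]>nN^{-\eta}\big]
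\le N^{-q\eta/2}=N^{-(4r+13)}\ .$$
There are at most $L^3$ triples $(w,J,m)$. The second family uses at most
$2N$ labels in all, and each is false with probability at most $N^{-9/2}$.
Lemma \ref{count} and the union bound prove i).

ii) Choose the power of two, $w$, in $(\rho/20,\rho/10]$. It is admissible,
$n\asymp1/\rho$, and $\delta/v_w\asymp z$. Suppose first that $z^2\ge C_3L$,
where $C_3\ge1$ is large enough to ensure $\delta/80\ge3\sqrt L\,v_w$.
Then $\Lambda=z^2$. A missed label of $\hat K_w$ requires
$|T_i-\mu_i|\ge\delta/80$, which has probability at most $e^{-cz^2}$.
Lemma \ref{count} gives the claim.

Now let $z^2<C_3L$, so that $\Lambda\asymp L(z^2/L)^\theta\le CL$. Since
$\Krd\le1/\rho$, we may assume that $\Lambda$ exceeds a large constant.
We claim that for some permitted $J$,
\begin{equation}\label{claim}
\omega\delta\asymp\Lambda\ ,\qquad b_i-1\le Ce^{-c\Lambda}\ ,\qquad
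|\Delta_{ij}|\le\sqrt L\,v\quad(j\ge1)\ .
\end{equation}
In Case I, take $J=0$. Then $\omega\delta\asymp z\sqrt L$, $b_i=1$, and the
third condition is empty.

In Case II, let $H_N=(\sigma^2L/N)^{1/(2s+1)}$. Then
$z^2/L=(\rho/H_N)^{2s+1}$, so $\rho\le CH_N$ and
$\Lambda\asymp L(\rho/H_N)^\beta$. Let $\gamma$ be a small constant. Take
the largest $J\ge0$ with $2^Jw\le\gamma H_N$, and take $J=0$ if there is
none. In either event, $H\asymp H_N$. Because $\beta>1$,
\begin{equation}\label{depth}
L2^{-J}=Lw/H\ge cL\rho/H_N\ge c\Lambda\ .
\end{equation}
In particular, $2^J\le L$. The definition of $\omega$ gives
$$\omega H^\beta=(\kappa/C_1)\,L\,(H/H_N)^{s+1/2}\ ,$$
so $\omega\delta=\omega H^\beta(\rho/H)^\beta\asymp\Lambda$. If $J\ge1$, then
$H\le\gamma H_N$. For $\gamma$ small, Lemma \ref{dec} iii) yields
$$\omega|\Delta_{ij}|\le(C_2/C_1)\,\gamma^{s+1/2}\kappa L2^{-j}\le k_j/e^2
\qquad(j\ge1)\ .$$
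Since $k_j\le2\kappa L$, this implies $|\Delta_{ij}|\le\sqrt L\,v$. It also
implies $(\omega\Delta_{ij})^{k_j}/k_j!\le e^{-k_j}$. By (\ref{depth}),
$k_j\ge c2^{J-j}\Lambda$, and hence
$\ln b_i\le\sum_je^{-k_j}\le Ce^{-c\Lambda}$. This proves (\ref{claim}).

Take $m=\lfloor\min\{L,\omega\delta/(160\pi)\}\rfloor$, so that
$m\ge c\Lambda$. By (\ref{Vlow}), (\ref{EU}) and (\ref{claim}),
$\E[U]\ge\Krd-Cne^{-c\Lambda}$. The third part of (\ref{claim}) implies
(\ref{mod}). It also shows that (\ref{gate}) fails with probability at most
$nJN^{-2}\le1/N$. Therefore
$$\E[(\Krd-\hat K)_+]\le Cne^{-c\Lambda}+\E\big|U-\E[U]\big|
+4n4^{-m}+nN^{-\eta}+\frac1{\rho N}\ .$$
Theorem \ref{Uthm} and $\Lambda\le CL$ complete the proof.
\eopp

The unbiased estimates rest on the normal law, but the errors need not be
normal when the cells contain many points.

\begin{cor}\label{nong}
In Assumption A, let the errors instead be independent and identically
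distributed, with mean zero, known variance $\sigma^2$, and
$\E[e^{t|\epsilon_1|}]<\infty$ for some $t>0$. Define $\hat K$ using only
$w\ge N^{-1/2}$. Then Theorem \ref{upper} i) holds, and ii) holds for
$\rho\ge20N^{-1/2}$ with $\min\{\Lambda,L\}$ in place of $\Lambda$. The
constants also depend on the error law.
\end{cor}

\pf{Proof} Apply the theorem of Koml\'os et al.\ (1976) to each of the three
subsamples. It couples the errors to independent $N(0,\sigma^2)$ errors so
that, outside an event of probability $N^{-3}$, all corresponding partial
sums differ by at most $CL$. We mark the statistics of the Gaussian data
with a prime. By (\ref{equiv}), $a_j$ has total variation at most
$C\|a_j\|(Nw)^{-1/2}$. Summation by parts gives
$$|X_{ij}-X_{ij}'|\le CLN^{-1/4}\,2^{rj}v\ .$$
The thresholds in (\ref{gate}) and in $\hat K_w$ are thus perturbed by
factors $1+o(1)$.

Suppose that (\ref{gate}) holds. On the segment from $X$ to $X'$, the bound
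(\ref{herm}) holds pointwise, because
$|h_{j,k}(x)|\le(|x|+v_j\sqrt k)^k$. The derivative of $h_{j,k}$ is
$kh_{j,k-1}$. The calculation in Lemma \ref{unb} therefore bounds $\hat P$
and $\hat b$ by $N^\eta$ on this segment, and their partial derivatives by
$\omega N^\eta$. Since $\eta\le1/60$,
$$|U-U'|\le nL^CN^{3\eta-1/4}\le nN^{-2\eta}\ .$$
We repeat the proof of Theorem \ref{upper} for the primed statistics, with
margin $nN^{-\eta}/2$ in Markov's inequality. The bounds $N^{-9/2}$ and
$nJN^{-2}$ become $N^{-4}$ and $N^{-1/2}$, which suffice. Failure of the
coupling adds $N^{-3}$ in i) and $N^{-3}/\rho$ in ii).
\eopp

\section{Limits on counting and locating change points}

Let $\Frd=\{f\in{\cal F}:K(f)=\Krd(f)\}$. For these functions, every change
point is a $(\rho,\delta)$-change point. A {\em location rule} marks a
finite subset of $[0,1]$. Its mistakes are the marks that have no change
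point within distance $\rho$, and the change points that have no mark
within distance $\rho$.

\begin{thm}[Minimax exponents]\label{lower}
Let Assumptions A and B hold. All suprema below are over $f\in\Frd$.

\noindent i) If a statistic satisfies $\sup\Prob[\tilde K>K(f)]\le1/4$, then
$$\sup\E[(K(f)-\tilde K)_+]\ \ge\ c\rho^{-1}e^{-C\Lambda}\ .$$

\noindent ii) With the infimum taken over all statistics,
$$c\rho^{-1}e^{-C\Lambda}\ \le\ \inf_{\tilde K}\ \sup\ \E|\tilde K-K(f)|
\ \le\ C\rho^{-1}e^{-c\Lambda}\ .$$

\noindent iii) With the infimum taken over all location rules,
$$c\rho^{-1}e^{-Cz^2}\ \le\ \inf\ \sup\ \E[\mbox{number of mistakes}]
\ \le\ C\rho^{-1}e^{-cz^2}\ .$$
\end{thm}

For the lower bounds, we place fixed ripples on plateaus of unknown height.
The ripples cross zero only when the height is zero. In Case I we set
$\beta=2$. We fix three functions:
\begin{itemize}
\item $\Gamma$ is even with period 2, equals $(|x|-\frac14)_+^\beta$ on
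$[-\frac12,\frac12]$, is smooth on $(\frac14,\frac74)$, and is at least
$4^{-\beta}$ on $[\frac12,\frac32]$.
\item $\Psi\in C_c^\infty(-1,1)$ equals $c_\Psi x^\ell/\ell!$ on
$[-\frac12,\frac12]$, with $c_\Psi>0$, and is scaled so that
$|\Psi^{(\ell)}|\le8^{-\beta}$.
\item $\chi\in C_c^\infty(-1,1)$ is $x^2-\frac14$ times a cutoff that has
values in $[0,1]$ and equals one on $[-\frac34,\frac34]$.
\end{itemize}
Let $\lambda\ge4$, $H\ge4\lambda\rho$ and $B>0$. There are
$Q=\lfloor1/(2H)\rfloor$ blocks $[(2k-2)H,2kH)$. The {\em core} of a block
is the set of points within $H/4$ of its center. In each core we place
$R=\lfloor H/(4\lambda\rho)\rfloor$ disjointly supported translates of the
ripple $2\lambda\delta\,\chi(t/(\lambda\rho))$. Let $f_0^{(\ell)}(t)$ be
$B\,\Gamma(t/H-1)$ plus the sum of all the ripples, and set
\begin{equation}\label{fam}
f_a(t)=f_0(t)+BH^\ell\sum_{k=1}^Qa_k\Psi(t/H-2k+1)\ ,\qquad
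u=\frac{3\lambda\delta}{c_\Psi B}\ .
\end{equation}
We use three choices of the parameters, with $H_N$ as in the proof of
Theorem \ref{upper}:
\begin{itemize}
\item[(a)] in either case, $H=4\lambda\rho$ and $B=3\lambda\delta/c_\Psi$,
so that $u=1$;
\item[(b)] in Case I, $H=4\lambda\rho$ and
$B=\sigma[L/(NH^{2\ell+1})]^{1/2}$;
\item[(c)] in Case II, when $H_N\ge4\lambda\rho$, $H=H_N$ and
$B=\gamma H^\beta$.
\end{itemize}

\begin{lemma}\label{constr}
The constants $\gamma$ and $\lambda$ can be fixed so that the following holds
in (a), (b) and (c). If each $a_k$ is zero or satisfies $u\le|a_k|\le1$,
then $f_a\in\Frd$ and
$$K(f_a)=2R\,\#\{k:a_k=0\}+2\,\#\{k:a_k<0\}\ .$$
Each change point lies within $3H/8$ of the center of its block.
\end{lemma}

\pf{Proof} In Case II, scaling shows that the H\"older constant of $f_a$ is
at most $C(BH^{-\beta}+\lambda^{1-\beta})$, with $C$ independent of $\gamma$
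and $\lambda$. This is at most $C\lambda^{1-\beta}$ in (a), and at most
$C(\gamma+\lambda^{1-\beta})$ in (c). We take $\gamma$ small and then
$\lambda$ large, so that $f_a\in\Sigma(s,A)$.

Write $g=f_a^{(\ell)}$. It is nonnegative outside the blocks. Within a block,
it is positive at distance $H/2$ or more from the center, since
$4^{-\beta}>8^{-\beta}$. On the middle half of block $k$,
$$g(t)=B\,[{\rm dist}(t,\mbox{core})/H]^\beta+c_\Psi Ba_k+\mbox{ripples}\ .$$
If $a_k=0$, each ripple has the signs $+,-,+$. Its two sign changes satisfy
(\ref{cp}), because $\lambda\ge4$ and $|\chi(x)|\ge\frac34|x\mp\frac12|$ for
$|x\mp\frac12|\le\frac14$.

If $a_k\ne0$, then $B_k\equiv c_\Psi B|a_k|\ge3\lambda\delta$, while the
ripples are at most $2\lambda\delta$ in modulus. For $a_k>0$, $g$ is
positive on the block. For $a_k<0$, $g\le-\delta$ on the core, and $g$ has
one zero on each side at distance $d=H(B_k/B)^{1/\beta}\le H/8$ from the
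core. Let $x$ be such a zero, and let $|t-x|\le\rho$. Then $t$ is in the
middle half of the block. If $t$ is in the core, (\ref{cp}) holds at $t$
because $g(t)\le-\delta$. Otherwise we use $|\tau^\beta-1|\ge|\tau-1|$ for
$\tau\ge0$ to obtain $|g(t)|\ge(B_k/d)|t-x|$.

It remains to check that $B_k/d\ge\delta/\rho$. In (a) and (b), this follows
from $d\le\lambda\rho/2$. In (c),
$$B_k/d=\gamma^{1/\beta}B_k^{1-1/\beta}
\ge\gamma^{1/\beta}(3\lambda)^{1-1/\beta}\,\delta/\rho\ ,$$
which suffices when $\lambda$ is large.
\eopp

\begin{lemma}[Analog of Wu \& Yang (2019)]\label{prior}
For an integer $M\ge1$ and $0<u\le1/2$, there are symmetric probability
measures $\pi_0,\pi_1$ on $\{0\}\cup\{u\le|a|\le1\}$ whose moments agree up
to order $2M$, with $\pi_0\{0\}=0$ and $\pi_1\{0\}\ge e^{-3Mu}$.
\end{lemma}

\pf{Proof} Transplant the Chebyshev polynomial of degree $M$ to $[u^2,1]$,
and let $x_0,\ldots,x_M$ be its extremal points. Let $l_j$ be the values at
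zero of the Lagrange basis polynomials for these nodes. The $l_j$ alternate
in sign. Hence $\sum_j|l_j|$ is the modulus of the transplanted polynomial
at zero, which is at most $[(1+u)/(1-u)]^M\le e^{3Mu}$.

The signed measure with mass $1$ at zero and mass $-l_j$ at $x_j$
annihilates the polynomials of degree at most $M$. Its positive and negative
parts each have mass $(1+\sum_j|l_j|)/2\le e^{3Mu}$. Normalize the two
parts, and map $x$ to $\pm\sqrt x$ with equal probabilities. This gives
$\pi_1$ and $\pi_0$, respectively.
\eopp

\pf{Proof of Theorem \ref{lower}} We begin with the upper bounds. When
$z^2<C_3L$, Theorem \ref{upper} proves the upper bound in ii), because
$\E[(\hat K-K)_+]\le1/N\le e^{-c\Lambda}$. For any $z$, take $w$ as in that
proof, and set $e_i={\rm sign}\,T_i$ if $|T_i|>\delta/80$ and $e_i=0$
otherwise. Each label is false or missed with probability at most
$e^{-cz^2}$. By Lemma \ref{count}, $\E|Z(e)-K|\le C\rho^{-1}e^{-cz^2}$.
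This settles $z^2\ge C_3L$.

For the upper bound in iii), mark the left end of $W_{i+1}$ whenever a
counted string begins at $i$. Since $K=\Krd$, a string with no false end
encloses a $(\rho,\delta)$-change point, which is within $3w$ of its mark.
By the proof of Lemma \ref{count}, a change point whose two flanking labels
are not missed has a mark within $4w$. The number of mistakes is therefore
at most twice the number of false labels plus the number of missed labels.

We turn to the lower bounds. A block contains at most $CNH$ design points.
The coefficient of $a_k$ in (\ref{fam}), as a vector of values at the design
points, is supported in block $k$ and has norm $\sigma\tau_k$, where
\begin{equation}\label{tau}
\tau_k^2\le CB^2NH^{2\ell+1}/\sigma^2\ .
\end{equation}

{\em Location.} Use (a), so that $\tau_k\le Cz$ and $Q\ge c/\rho$. Let the
$a_k$ be independent and uniform on $\{-1,1\}$. Guess that $a_k=-1$ if and
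only if block $k$ contains a mark. By Lemma \ref{constr}, a wrong guess
entails a mistake in that block. Even when the other coefficients are
known, any guess is wrong with probability at least $\Phi(-\tau_k)$. The
expected number of mistakes is thus at least
$Q\Phi(-Cz)\ge c\rho^{-1}e^{-Cz^2}$. This proves iii).

{\em Counting when $z^2\ge c_0L$.} The constant $c_0$ is chosen below. Use
(a), and compare $a=(1,1,\ldots,1)$ with $a=(-1,1,\ldots,1)$. These have
$K=0$ and $K=2$. Suppose that $\{\tilde K\le1\}$ has probability at least
$1/2$ under the first. By the Neyman-Pearson lemma, it has probability at
least $\Phi(-2\tau_1)\ge ce^{-Cz^2}$ under the second. There,
$\E[(K-\tilde K)_+]\ge ce^{-Cz^2}$. In the opposite event, the first function
violates the hypothesis of i) and has $\E|\tilde K-K|\ge1/2$. Since
$1/\rho\le N\le e^{z^2/c_0}$ and $\Lambda\ge z^2$, both i) and ii) follow.

{\em Counting when $z^2<c_0L$.} Use (b) in Case I and (c) in Case II. The
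latter is permitted when $c_0$ is small. In both cases,
$$u\asymp(z^2/L)^\theta\ ,\qquad\tau_k^2\le C_4L\ ,\qquad
QR\ge c/\rho\ ,\qquad cN^{10\eta}\le Q\le N\ ,$$
where the second bound is (\ref{tau}). Apply Lemma \ref{prior} with
$M=\lceil(e^2C_4+2)L\rceil$. Then $p\equiv\pi_1\{0\}\ge e^{-C\Lambda}$. We
choose $c_0$ so small that $u\le1/2$ and $e^{-3Mu}\ge N^{-\eta}$. Let
$\Prob_0$ and $\Prob_1$ be the joint laws of $(a,y)$ when the $a_k$ are drawn
independently from $\pi_0$ and from $\pi_1$.

The blocks are independent. In block $k$, a sufficient statistic for $a_k$
is distributed as $N(\tau_ka_k,1)$. Its density relative to $N(0,1)$ is
$\sum_j(\tau_ka_k)^j{\rm He}_j/j!$, where the Hermite polynomials
${\rm He}_j$ are orthogonal with squared norms $j!$. The terms with
$j\le2M$ have the same mean under the two priors. The $L_1$ distance
between the two mixtures is therefore at most
$$2\Big(\sum_{j>2M}\frac{\tau_k^{2j}}{j!}\Big)^{1/2}
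\le2\Big(\sum_{j>2M}e^{-j}\Big)^{1/2}\le2e^{-M}\le2N^{-2}\ .$$
Summing over the blocks, the two laws of $y$ are within $1/N$ in total
variation.

By Lemma \ref{constr} and the symmetry of the priors, $K$ has mean $Q$ under
$\Prob_0$ and mean $Q+4\Omega$ under $\Prob_1$, where
$$4\Omega=Q(2R-1)p\ \ge\ QRp\ \ge\ c\rho^{-1}e^{-C\Lambda}\ .$$
Its variance is at most $QR^2$ under each. Hence $K$ is within $\Omega$ of
its mean, except with probability at most $16/(Qp^2)\le CN^{-8\eta}$.

Consider the event $\{\tilde K\le Q+2\Omega\}$. If its $\Prob_0$ probability
is at least $1/2$, then $\Prob_1[K-\tilde K\ge\Omega]\ge1/3$. This proves
both i) and ii). Otherwise $\Prob_0[\tilde K-K\ge\Omega]\ge1/3$, which is
excluded by the hypothesis of i) and which again proves ii).
\eopp

By Theorem \ref{lower}, an error of $o(1/\rho)$ in the count is attainable
uniformly on $\Frd$ if and only if
$$z^2\ln N\to\infty\quad\mbox{(Case I)}\ ,\qquad
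z^2(\ln N)^{(s+\ell+1)/(s-\ell)}\to\infty\quad\mbox{(Case II)}\ .$$
The power of the logarithm is $5/2$ for extrema with $s=3$, and $7/2$ for
inflection points with $s=4$. Above these thresholds, $\hat K/K(f)\to1$ in
probability along any sequence in $\Frd$ with $K(f)\ge c/\rho$. Yet as long
as $z$ stays bounded, every location rule makes of order $1/\rho$ mistakes
on some member of the class.

The gain concerns functions with many change points. For a fixed function
with finitely many nondegenerate ones, kernel counts are already consistent.
We have not determined the best constants in the exponents, and those in
our construction were chosen for the proofs and not for numerical use.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Bauer, U., Munk, A., Sieling, H. \& Wardetzky, M. (2017). Persistence
barcodes versus Kolmogorov signatures: detecting modes of one-dimensional
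signals. {\em Found. Comput. Math.} {\bf 17}. arXiv:1404.1214.
\item Boas, R.P. (1954). {\em Entire Functions}. Academic Press.
\item Cai, T.T. \& Low, M.G. (2011). Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional.
{\em Ann. Statist.} {\bf 39}.
\item Carpentier, A. \& Verzelen, N. (2019). Adaptive estimation of the
sparsity in the Gaussian vector model. {\em Ann. Statist.} {\bf 47}.
\item Davies, P.L. \& Kovac, A. (2001). Local extremes, runs, strings and
multiresolution. {\em Ann. Statist.} {\bf 29}.
\item Davies, P.L., Kovac, A. \& Meise, M. (2009). Nonparametric regression,
confidence regions and regularization. {\em Ann. Statist.} {\bf 37}.
arXiv:0711.0690.
\item Donoho, D.L. (1988). One-sided inference about functionals of a
density. {\em Ann. Statist.} {\bf 16}.
\item D\"umbgen, L. \& Spokoiny, V.G. (2001). Multiscale testing of
qualitative hypotheses. {\em Ann. Statist.} {\bf 29}.
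\item Hall, P. \& Ooi, H. (2004). Attributing a probability to the shape of
a probability density. {\em Ann. Statist.} {\bf 32}. arXiv:math/0503675.
\item Han, Y., Jiao, J. \& Mukherjee, R. (2020). On estimation of
$L_r$-norms in Gaussian white noise models. {\em Probab. Theory Related
Fields} {\bf 177}. arXiv:1710.03863.
\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle
equivalences and uniformly consistent estimators. {\em J. Roy. Statist.
Soc. B} {\bf 70}.
\item Koml\'os, J., Major, P. \& Tusn\'ady, G. (1976). An approximation of
partial sums of independent RV's, and the sample DF. II.
{\em Z. Wahrsch. Verw. Gebiete} {\bf 34}.
\item Lepski, O., Nemirovski, A. \& Spokoiny, V. (1999). On estimation of
the $L_r$ norm of a regression function. {\em Probab. Theory Related
Fields} {\bf 113}.
\item Mammen, E., Marron, J.S. \& Fisher, N.I. (1992). Some asymptotics for
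multimodality tests based on kernel density estimates. {\em Probab. Theory
Related Fields} {\bf 91}.
\item Meinshausen, N. \& Rice, J. (2006). Estimating the proportion of false
null hypotheses among a large number of independently tested hypotheses.
{\em Ann. Statist.} {\bf 34}.
\item Riedel, K.S. (1997). Improved asymptotics for zeros of kernel
estimates via a reformulation of the Leadbetter-Cryer integral.
{\em Statist. Probab. Lett.} {\bf 32}. arXiv:1803.03896.
\item Schmidt-Hieber, J., Munk, A. \& D\"umbgen, L. (2013). Multiscale
methods for shape constraints in deconvolution: confidence statements for
qualitative features. {\em Ann. Statist.} {\bf 41}. arXiv:1107.1404.
\item Valiant, G. \& Valiant, P. (2011). Estimating the unseen: an
$n/\log(n)$-sample estimator for entropy and support size, shown optimal via
new CLTs. {\em Proc. 43rd ACM Symposium on Theory of Computing}.
\item Wu, Y. \& Yang, P. (2019). Chebyshev polynomials, moment matching, and
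optimal estimation of the unseen. {\em Ann. Statist.} {\bf 47}.
arXiv:1504.01227.
\end{list}}

\end{document}
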